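# Isotropy Is Exactly Optimal for Long-Prompt In-Context Classification with Balanced Labels and Haar-Random Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds and experiments suggest that isotropic class centers make multiclass in-context classification easier. We prove an exact form of this principle. Take any finite set of equally likely class centers, rotate it uniformly at random, apply a linear map of fixed Frobenius norm, and add noise with a radially nonincreasing density. The expected Bayes accuracy is then largest when the map is isotropic. It also decreases as the ratios between singular values grow, strictly so for Gaussian noise. This holds for every number of classes, dimension and signal strength.

In the spectral model of Yoon and Yun, the theorem gives an accuracy ceiling for all architectures, which a softmax head with distance scores attains as the prompt grows. It also gives a Kneser–Poulsen-type inequality, on average over rotations, for linear maps that need not be contractions. For unequal label probabilities and Gaussian noise, we bound the advantage of anisotropy by an energy correction of order 1/(stable rank), up to a logarithm. In the spectral model with a unique majority class and weak signal, the ordering reverses and lower stable rank is better.

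## 1 Introduction

In in-context learning (**ICL**), a transformer labels a query using examples supplied in its prompt. With many classes, the difficulty of this task depends on how the class centers are arranged. Yoon and Yun [2026] isolate this dependence by drawing the class-center matrix with a prescribed spectrum and Haar-random singular vectors. They bound the error of trained linear attention by a quantity that improves with the stable rank. In their experiments at fixed Frobenius norm, the accuracy of linear and softmax transformers generally rises with stable rank.

An upper bound that improves with isotropy does not show that the error itself improves. Nor does it say whether the effect belongs to the architecture or to the task. We therefore ask: *at a fixed signal energy, does isotropy maximize the accuracy that any learner can reach?*

There are reasons for doubt. Accuracy is not concave in the signal energy, so Jensen's inequality does not apply. The analogous claim without a random rotation, known as the strong simplex conjecture, is false [Steiner, 1994].

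**Our Contributions.** For equally likely labels and long prompts the answer is yes, and the reason is a general geometric inequality.

- For every randomly rotated configuration of equally likely classes and every radially nonincreasing noise density, a steeper spectrum of the same energy has no larger Bayes accuracy (Theorem 3.1). In geometric form, this is a volume inequality for neighborhoods of arbitrary compact sets (Corollary 3.2).
- In the model of Yoon and Yun with a uniform query label, anisotropy strictly lowers the accuracy ceiling of all in-context learners. A softmax head with distance scores reaches the ceiling in the long-prompt limit (Theorem 3.3). For Gaussian centers with a known covariance, a version holds at every prompt length, with an effective signal-to-noise ratio fixed in place of the energy (Corollary 3.4).
- Under label imbalance and Gaussian noise, anisotropy is worth at most an explicit amount of extra energy, which shrinks as the stable rank grows (Theorem 3.5). Some correction is necessary, since the ordering can reverse at weak signal (Theorem 3.6).

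These results concern achievable accuracy. We do not analyze training.

### 1.1 Related Work

**Theory of in-context classification.** Frei and Vardi [2025] and Magen and Vardi [2025] bound the error of trained linear attention on binary Gaussian mixtures. Shen et al. [2025] treat several classes, and Yoon and Yun [2026] add anisotropy and label imbalance. The optimality claims of Magen and Vardi and of Yoon and Yun compare sample sizes, up to logarithms, with the rates of Giraud and Verzelen [2019]. We take the data model and the question from Yoon and Yun, and compare the accuracies themselves.

**Optimal signal sets.** Mulgund [2026] proved the weak simplex conjecture: among signals of *equal* energy in Gaussian noise, the regular simplex is optimal. Anisotropic spectra produce unequal energies, which is the setting of Steiner's counterexample. Loyka et al. [2010] show that the error of an arbitrary constellation is convex in a scalar signal-to-noise ratio in dimension at most two, or at high signal. For mutual information, the optimality of isotropy follows from concavity in the squared singular values [Payaró and Palomar, 2009], under any label distribution. Theorem 3.6 and Proposition 5.1 show that accuracy behaves differently.

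**Unions of balls.** The Kneser–Poulsen conjecture asserts that a union of balls loses volume when its centers are contracted. It is known for continuous contractions, which include linear ones [Csikós, 1998], and in the plane [Bezdek and Connelly, 2002]. Mourtada [2023] proves the corresponding statement for the Gaussian (Wills) functional. Our maps may stretch distances by a factor of $\sqrt n$ in dimension $n$. For convex sets, Corollary 3.2 follows from Hadwiger's theorem and the Alexandrov–Fenchel inequalities. We know of no earlier result for general sets.

Our proof borrows two devices. One is the smoothing of a minimum, used by Chatterjee [2005] for Gaussian comparison and, in a related form, by Aishwarya and Li [2026] for unions of balls. The other is the eigenvalue perturbation behind the Brownian motion of Dyson [1962].

## 2 Preliminaries

**Notation.** We write $\mathbb O(n)$ for the orthogonal group, $\mathbb B$ for the open unit ball, and $\mathsf N$ for the standard normal distribution function. A *spectrum* is a nonzero vector $s$ with $s_1\ge\dots\ge s_n\ge0$, whose entries are squared singular values. We set

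$$D_s=\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_n}),\qquad \bar s=\frac1n\sum_i s_i,\qquad \operatorname{sr}(s)=\frac{\sum_i s_i}{s_1}.$$

We call $\bar s$ the *energy* and $\operatorname{sr}(s)$ the *stable rank*. The isotropic spectrum of the same energy is $\bar s\mathbf 1$.

### 2.1 In-context Multiclass Classification

In the *spectral model* of Yoon and Yun [2026], there are $K\le d$ classes. Their centers $\mu_k\in\mathbb R^d$ are the rows of $U\Lambda V^\top$. Here $U\in\mathbb O(K)$ and $V\in\mathbb O(d)$ are independent Haar matrices, and $\Lambda$ has singular values $\sqrt{s_1},\dots,\sqrt{s_K}$. Thus $\bar s=\|\Lambda\|_F^2/K$.

The prompt contains $S_k$ independent labeled samples from $\mathcal N(\mu_k,I_d)$ for each $k$. It is *balanced* if all $S_k=S$. The query $x$ is a fresh sample from a class drawn from a distribution $\nu$, which is uniform except in Section 3.3. A *learner* is any rule that maps the prompt and query to a label.

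### 2.2 Data Generation

Our main theorem allows more general centers and noise.

**Definition 2.1.** Fix a *template* $P=\{p_1,\dots,p_K\}\subset\mathbb R^n$ of $K\ge2$ distinct points, a spectrum $s$, and a noise density $\Phi(\|z\|^2/2)$ on $\mathbb R^n$. Let $O$ be Haar on $\mathbb O(n)$ and put $\mu_k=D_sOp_k$. The *Bayes accuracy* is

$$\mathcal A_\nu(s)=\mathbb E\int_{\mathbb R^n}\max_k\ \nu_k\,\Phi\big(\tfrac12\|y-\mu_k\|^2\big)\,dy .$$

We write $\mathcal A(s)$ when $\nu$ is uniform.

This is the best success probability of a classifier that is told the centers. With standard Gaussian noise, the integral depends only on their pairwise distances. The spectral model is therefore the case $n=K$, $p_k=e_k$.

**Definition 2.2.** A spectrum $s'$ is *steeper* than $s$ if they have the same energy and $s_i's_j\ge s_is_j'$ for all $i<j$.

This is the classical ratio order [Marshall et al., 1967]. Every spectrum is steeper than the isotropic one, and steepening cannot increase the stable rank. After normalizing the energy, a power law $s_i\propto i^{-\alpha}$ steepens as $\alpha$ grows. So does any spectrum when its smallest entries are set to zero. The synthetic experiments of Yoon and Yun use the family

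$$s_1=\frac{K\bar s}{r},\qquad s_2=\dots=s_K=\frac{K\bar s-s_1}{K-1},\qquad 1\le r\le K, \tag{1}$$

which steepens as its stable rank $r$ falls.

### 2.3 Assumptions

**Assumption 2.3.** The profile $\Phi$ is nonincreasing.

This covers Gaussian noise, multivariate Student noise and uniform noise on a ball. Below, "Gaussian noise" means $\mathcal N(0,I)$. We impose no condition on $K$, $n$, the template or the signal strength.

## 3 Main Results

### 3.1 Isotropy Maximizes the Bayes Accuracy

**Theorem 3.1.** *Suppose Assumption 2.3 holds and the labels are equally likely. For every template, if $s'$ is steeper than $s$, then*

$$\mathcal A(s')\le\mathcal A(s).$$

*In particular, $\mathcal A(s)\le\mathcal A(\bar s\mathbf 1)$ for every spectrum $s$. For Gaussian noise, the inequalities are strict whenever the two spectra differ.*

Taking the noise uniform on a ball gives a geometric statement.

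**Corollary 3.2.** *For every nonempty compact $P\subset\mathbb R^n$, every $A\in\mathbb R^{n\times n}$ and every $\rho>0$,*

$$\mathbb E_O\operatorname{vol}(AOP+\rho\mathbb B)\le\operatorname{vol}\Big(\frac{\|A\|_F}{\sqrt n}\,P+\rho\mathbb B\Big).$$

So a Kneser–Poulsen inequality holds on average as soon as the randomly rotated map contracts distances in mean square.

The theorem also recovers a true statement from the strong simplex conjecture. Let $P$ be a centered regular simplex in $\mathbb R^{K-1}$. Every centered set of $K$ signals, not all zero, is congruent to some $D_sOP$, and its total energy is proportional to $\bar s$. Hence the signal sets with any one anisotropic spectrum are, on average, strictly worse in Gaussian noise than the simplex of the same energy.

### 3.2 The Accuracy Ceiling of In-Context Learners

Let $\mathcal A^{(S)}(s)$ be the best accuracy of any learner on balanced prompts in the spectral model.

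**Theorem 3.3.** *Consider the spectral model with a uniform query label.*

1. *For every label allocation, every learner has accuracy at most $\mathcal A(s)$. Moreover,*
$$\mathcal A(s)\le\mathbb E_{\xi\sim\mathcal N(0,1)}\,\mathsf N\big(\xi+\sqrt{\bar s}\big)^{K-1},$$
*with equality if and only if $s$ is isotropic.*
2. *We have $\mathcal A(s)-\sqrt{d/S}\le\mathcal A^{(S)}(s)\le\mathcal A(s)$. If $s'\ne s$ is steeper than $s$, then $\mathcal A^{(S)}(s')<\mathcal A^{(S)}(s)$ for all sufficiently large $S$.*
3. *Fix $c>0$. Consider the softmax head that averages the one-hot labels with attention scores $-\frac c2\|x^{(j)}-x\|^2$. On balanced prompts, its hard-max accuracy tends to $\mathcal A(s)$ as $S\to\infty$.*

The scores in part 3 are dot-product scores once each token carries its squared norm and a constant coordinate. Along the family (1), the limiting accuracy of this head is strictly increasing in the stable rank. For long prompts, the trend observed by Yoon and Yun is thus a property of the task, and additional layers or heads cannot lift a learner above it.

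If the centers are Gaussian with a covariance shared across tasks, no limit in $S$ is needed.

**Corollary 3.4 (Every prompt length).** *Let the $K$ centers be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma\neq0$ is known to the learner. Let the noise be Gaussian, the query label uniform, and the prompt balanced with $S\ge1$. Put*

$$\Sigma_S=S\Sigma^2\big(I+(S+1)\Sigma\big)^{-1}.$$

*At fixed $\operatorname{Tr}\Sigma_S$, the best in-context accuracy strictly decreases as the spectrum of $\Sigma_S$ steepens. It is maximal exactly when $\Sigma$ is isotropic.*

For $\Sigma=(R^2/d)I_d$, we have $\operatorname{Tr}\Sigma_S\asymp\min\{R^2,SR^4/d\}$. The quantity held fixed thus extends the signal-to-noise ratio of Giraud and Verzelen [2019] to anisotropic centers.

### 3.3 Classification under Label Imbalance

We now let $\nu$ be nonuniform, with all $\nu_k>0$. The stable rank then enters quantitatively.

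**Theorem 3.5.** *Let the noise be Gaussian and the template arbitrary. Put*

$$\gamma=\frac14\max_{k\ne l}\frac{\log^2(\nu_k/\nu_l)}{\|p_k-p_l\|^2},\qquad \eta=\frac{\gamma}{\operatorname{sr}(s)}.$$

*Then*

$$\mathcal A_\nu(s)\le\mathcal A_\nu(s^+\mathbf 1),\qquad s^+=\bar s+\eta\Big(3+\log\big(1+\bar s/\eta\big)\Big).$$

In the spectral model, $\eta=\log^2(\nu_{\max}/\nu_{\min})/(8\operatorname{sr}(s))$. The correction is small relative to $\bar s$ when $\bar s\operatorname{sr}(s)\gg\log^2(\nu_{\max}/\nu_{\min})$. It cannot be dropped.

**Theorem 3.6.** *In the spectral model, suppose $\nu_1>\nu_2\ge\dots\ge\nu_K>0$. Then*

$$\lim_{\varepsilon\downarrow0}\ \varepsilon\log\big(\mathcal A_\nu(\varepsilon s)-\nu_1\big)=-\frac{\log^2(\nu_1/\nu_2)}{4K\bar s}\,\operatorname{sr}(s).$$

*Hence, of two spectra with equal energy and different stable ranks, the one with lower stable rank is strictly more accurate at all sufficiently weak signals.*

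At weak signal, the optimal rule almost always predicts the majority class. It gains only on the rare tasks with an unusually large separation, and anisotropy makes such separations possible.

## 4 Proof Sketch

Up to a factor of $K$, the accuracy of fixed centers is $W=\int\Phi\big(\tfrac12\min_k\|y-\mu_k\|^2\big)dy$. We smooth the minimum and argue in three steps.

**A second variation.** Perturb the Euclidean metric by $\varepsilon(e_ie_j^\top+e_je_i^\top)$, and let $\Delta_{ij}$ be the second derivative of $W$ in $\varepsilon$. Lemma A.1 writes $\Delta_{ij}$ as two nonpositive terms plus a term of unknown sign. That term is a covariance between the squared $i$-th and $j$-th coordinates of $y-\mu_k$, over the classes $k$ that compete at $y$.

Competing classes are equally far from $y$. If we split the coordinates into two groups, a class that is farther in one group must be nearer in the other. The covariances across the split therefore have a nonpositive sum, and $\sum_{i\le a<j}\Delta_{ij}\le0$ for every $a$. This is the only step that uses equal label probabilities.

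**Averaging over rotations.** After averaging over $O$, the perturbation acts only through eigenvalues, which move at second order. The second-order inequality becomes a first-order one. If $f_i$ is the derivative of the averaged functional in $s_i$, then

$$\sum_{i\le a<j}\frac{s_is_j}{s_i-s_j}(f_j-f_i)\ge0 .$$

**A discrete maximum principle.** These inequalities say that the centered partial sums of $s_if_i$ are subharmonic for a Markov chain on $\{0,\dots,n\}$. The partial sums vanish at both ends, so they are nonpositive. This implies monotonicity under steepening (Appendix B).

Under imbalance, the first step acquires an error that adding energy at rate $\gamma$ offsets. We then flatten the spectrum along a flow that ends in time about $1/\operatorname{sr}(s)$ (Appendix D).

## 5 Examples and Discussion

**Stable rank alone does not order accuracy.** In the spectral model with $K=3$, compare $t(1,1,0)$ and $t(1.2,0.4,0.4)$, whose stable ranks are $2$ and $5/3$. For the first spectrum, two given centers are within distance $1$ with probability of order $1/t$, so the error is $\Omega(1/t)$. For the second, all squared distances are at least $0.8t$, so the error is exponentially small in $t$.

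**Short prompts need a different normalization.** In Corollary 3.4, take $K=d=2$, fix $S$, and let $\Sigma=\varepsilon\Sigma_0$. By Appendix C, the accuracy is $\frac12+(c+o(1))\,\varepsilon\sqrt S\,\mathbb E\|\Sigma_0z\|$ as $\varepsilon\downarrow0$, where $z$ is standard Gaussian and $c>0$ is absolute. The expectation is $\sqrt{8/\pi}$ for $\Sigma_0=\operatorname{diag}(2,0)$, and only $\sqrt{\pi/2}$ for $\Sigma_0=I_2$. So $\operatorname{Tr}\Sigma_S$ cannot be replaced by $\operatorname{Tr}\Sigma$.

**Majorization is too weak a hypothesis.** A steeper spectrum majorizes a flatter one, so one might expect $\mathcal A$ to be Schur-concave. In the generality of Theorem 3.1 this is false.

**Proposition 5.1.** *For uniform noise on the unit ball of $\mathbb R^5$, there are a template and spectra $s,s'$ such that $s'$ majorizes $s$ and $\mathcal A(s')>\mathcal A(s)$.*

## 6 Conclusion and Future Directions

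For randomly rotated, equally likely classes with radially nonincreasing noise, isotropy maximizes the Bayes accuracy exactly. With Gaussian noise and unequal label probabilities, the stable rank bounds how far this can fail.

Two questions remain. We do not know whether Schur-concavity holds for the particular template of the spectral model. We also do not know whether $\|A\|_F/\sqrt n$ in Corollary 3.2 can be lowered to the mean of $\|A\theta\|$ over unit vectors $\theta$, as it can for convex sets.

## A The Second Variation of the Accuracy

Call $\Phi$ *regular* if it is smooth, nonnegative and nonincreasing on $\mathbb R$, and it and all its derivatives are $O(e^{-t})$ as $t\to\infty$. The Gaussian profile $(2\pi)^{-n/2}e^{-t}$ is regular.

Fix a regular $\Phi$ and real offsets $\theta_1,\dots,\theta_K$. For centers $\mu=(\mu_1,\dots,\mu_K)$ and $\beta\ge1$, define

$$u(y)=-\frac1\beta\log\sum_k e^{-\beta(\|y-\mu_k\|^2/2+\theta_k)},\qquad W_\beta(\mu)=\int_{\mathbb R^n}\Phi(u(y))\,dy .$$

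The function $u$ is within $\beta^{-1}\log K$ of $\min_k(\|y-\mu_k\|^2/2+\theta_k)$. Hence $u\ge\|y\|^2/4-C$, uniformly for $\beta\ge1$ and bounded $\mu$. Dominated convergence gives

$$\lim_{\beta\to\infty}W_\beta(\mu)=\int\max_k\Phi\big(\tfrac12\|y-\mu_k\|^2+\theta_k\big)\,dy. \tag{2}$$

For fixed $\beta$, all derivatives of $u$ grow at most polynomially. This justifies every differentiation under the integral and every integration by parts below.

For each $y$, the numbers $w_k=e^{-\beta(\|y-\mu_k\|^2/2+\theta_k-u)}$ sum to one. Let $X=y-\mu_k$, where the index $k$ is drawn with probabilities $w_k$. The symbols $\operatorname{Var}$ and $\operatorname{Cov}$ refer to this distribution. Let $m$ be the mean of $X$, and let $\kappa_{ij},\kappa_{ijl},\dots$ be its joint cumulants. Put $H_{ij}=\beta\kappa_{ij}$, a positive semidefinite matrix.

The weights form an exponential family in $y$, so

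$$\partial_iu=m_i,\qquad \partial_jm_i=\delta_{ij}-H_{ij},\qquad \partial_l\kappa_I=-\beta\kappa_{Il}\quad(|I|\ge2).$$

Inside integrals, $\Phi$, $g:=-\Phi'\ge0$ and $\Phi''$ are evaluated at $u(y)$. Thus $\partial_i\Phi=-gm_i$ and $\partial_ig=-\Phi''m_i$.

A quantity is *negligible* if it has two properties:

- it is bounded uniformly for $\beta\ge1$ and $\mu$ in bounded sets;
- it tends to $0$ as $\beta\to\infty$ whenever the centers are distinct.

We write $\simeq$ for equality up to a negligible quantity. For distinct centers, $w$ tends to a point mass for almost every $y$. Cumulants of order at least two are uniformly bounded, and $\|m\|\le\|y\|+\max_k\|\mu_k\|$. Therefore

$$\int\Phi^{(q)}\cdot(\text{a fixed polynomial in }m)\cdot(\text{a nonempty product of cumulants }\kappa_I,\ |I|\ge2)\simeq0 . \tag{3}$$

For $i\ne j$, let $T_\varepsilon=(I+\varepsilon(e_ie_j^\top+e_je_i^\top))^{1/2}$, and set

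$$\Delta_{ij}=\frac{d^2}{d\varepsilon^2}W_\beta(T_\varepsilon\mu)\Big|_{\varepsilon=0},\qquad Z_{ij}=\int g\beta\kappa_{ij}^2\ge0 .$$

**Lemma A.1.** *For $i\ne j$,*

$$\Delta_{ij}\simeq\int g\beta\operatorname{Cov}\big(\tfrac12X_i^2,\tfrac12X_j^2\big)-\int\Phi\,(H_{ii}H_{jj}-H_{ij}^2)-\frac32Z_{ij}.$$

*Proof.* Substitute $y\mapsto T_\varepsilon y$ in $W_\beta(T_\varepsilon\mu)$. The Jacobian is $\sqrt{1-\varepsilon^2}$, and $\frac12\|X\|^2$ becomes $\frac12\|X\|^2+\varepsilon X_iX_j$. The first two $\varepsilon$-derivatives of $u$ at $0$ are then $m_im_j+\kappa_{ij}$ and $-\beta\operatorname{Var}(X_iX_j)$. By (3),

$$\Delta_{ij}\simeq\int\big[-\Phi+\Phi''m_i^2m_j^2+g\beta\operatorname{Var}(X_iX_j)\big]. \tag{4}$$

We first remove the higher cumulants. Integration by parts and (3) give

$$\begin{aligned}
\int g\beta\kappa_{iijj}&=\int\kappa_{iij}\,\partial_jg\simeq0,\\
\int g\beta m_i\kappa_{ijj}&=\int\kappa_{ij}\,\partial_j(gm_i)\simeq-Z_{ij},\\
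\int g\beta m_i\kappa_{ijj}&=\int\kappa_{jj}\,\partial_i(gm_i)\simeq-\int g\beta\kappa_{ii}\kappa_{jj}.
\end{aligned}$$

The last two lines show that $\int g\beta\kappa_{ii}\kappa_{jj}\simeq Z_{ij}$. By symmetry, $\int g\beta m_j\kappa_{iij}\simeq-Z_{ij}$. Expanding around the mean,

$$\begin{aligned}
\operatorname{Var}(X_iX_j)&=m_i^2\kappa_{jj}+m_j^2\kappa_{ii}+2m_im_j\kappa_{ij}+2m_i\kappa_{ijj}+2m_j\kappa_{iij}+\kappa_{iijj}+\kappa_{ii}\kappa_{jj}+\kappa_{ij}^2,\\
\operatorname{Cov}\big(\tfrac12X_i^2,\tfrac12X_j^2\big)&=m_im_j\kappa_{ij}+\tfrac12m_i\kappa_{ijj}+\tfrac12m_j\kappa_{iij}+\tfrac14\kappa_{iijj}+\tfrac12\kappa_{ij}^2 .
\end{aligned}$$

Consequently,

$$\int g\beta\operatorname{Var}(X_iX_j)\simeq\int g\,(m_i^2H_{jj}+m_j^2H_{ii}+2m_im_jH_{ij})-2Z_{ij}, \tag{5}$$

$$\int g\beta\operatorname{Cov}\big(\tfrac12X_i^2,\tfrac12X_j^2\big)\simeq\int g\,m_im_jH_{ij}-\tfrac12Z_{ij}. \tag{6}$$

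Three more integrations by parts give exact identities:

$$\int\Phi''m_i^2m_j^2=\int g\,\partial_i(m_im_j^2)=\int g\,(m_j^2-m_j^2H_{ii}-2m_im_jH_{ij}), \tag{7}$$

$$\int g\,m_j^2=\int\Phi\,(1-H_{jj}), \tag{8}$$

$$\int g\,(m_i^2H_{jj}-m_im_jH_{ij})=\int\Phi\,\big[\partial_i(m_iH_{jj})-\partial_j(m_iH_{ij})\big]=\int\Phi\,(H_{jj}-H_{ii}H_{jj}+H_{ij}^2). \tag{9}$$

In (9) we used $\partial_iH_{jj}=\partial_jH_{ij}$. Insert (5), (7) and (8) into (4), and then apply (9):

$$\Delta_{ij}\simeq\int(gm_i^2-\Phi)H_{jj}-2Z_{ij}=\int g\,m_im_jH_{ij}-\int\Phi\,(H_{ii}H_{jj}-H_{ij}^2)-2Z_{ij}.$$

Equation (6) completes the proof. ∎

**Lemma A.2.** *For $1\le a<n$, up to a negligible quantity,*

$$\sum_{i\le a<j}\Delta_{ij}\le-\frac32Z_{a,a+1}+\frac\beta4\int g\operatorname{Var}(\theta).$$

*Proof.* Sum Lemma A.1 over $i\le a<j$. The determinants and the $Z_{ij}$ are nonnegative. Since $\operatorname{Cov}(Y,Y')\le\frac14\operatorname{Var}(Y+Y')$ for any two random variables,

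$$\sum_{i\le a<j}\operatorname{Cov}\big(\tfrac12X_i^2,\tfrac12X_j^2\big)\le\tfrac14\operatorname{Var}\big(\tfrac12\|X\|^2\big).$$

By the definition of the weights, $\frac12\|y-\mu_k\|^2=u-\theta_k-\beta^{-1}\log w_k$. Hence

$$\beta\operatorname{Var}\big(\tfrac12\|X\|^2\big)=\beta\operatorname{Var}(\theta)+2\operatorname{Cov}(\theta,\log w)+\beta^{-1}\operatorname{Var}(\log w).$$

Now $\operatorname{Var}(\log w)\le\sum_kw_k\log^2w_k\le K$, and this sum tends to $0$ as $w$ tends to a point mass. By Cauchy–Schwarz and dominated convergence, the last two terms have negligible integrals against $g$. ∎

**Lemma A.3.** *Let $\Phi$ be Gaussian, $\theta=0$, and the centers distinct. If a closest pair has difference $v=\mu_k-\mu_l$ with $v_iv_j\ne0$, then $\liminf_{\beta\to\infty}Z_{ij}>0$.*

*Proof.* Let $y_0$ be the midpoint of the pair. By the parallelogram law, every other center is at distance at least $\frac{\sqrt3}2\|v\|$ from $y_0$. On a small fixed ball around $y_0$, all other weights are therefore $O(e^{-c\beta})$, and $g$ is bounded away from zero.

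On the part of this ball where $|\langle y-y_0,v\rangle|\le1/\beta$, we have $w_k/w_l\in[1/e,e]$. There $\kappa_{ij}=w_kw_lv_iv_j+O(e^{-c\beta})$ stays away from zero for large $\beta$. This part has volume at least $c'/\beta$, which proves the claim. ∎

## B Proofs of Theorem 3.1 and Corollary 3.2

### B.1 Averaging over Rotations

For $s\in[0,\infty)^n$, let $J_\beta(s)=\mathbb E\,W_\beta(D_sOP)$. Both $W_\beta$ and Haar measure are orthogonally invariant. So for any matrix $A$, the average $\mathbb E\,W_\beta(AOP)$ equals $J_\beta$ evaluated at the eigenvalues of $A^\top A$. In particular, $J_\beta$ is symmetric. It is smooth in its positive coordinates, and for these we write $f_i=\partial J_\beta/\partial s_i$.

Let $s$ be a spectrum with $N$ positive entries, and suppose $s_i>s_j$. For $A=T_\varepsilon D_s$,

$$A^\top A=\operatorname{diag}(s)+\varepsilon\sqrt{s_is_j}\,(e_ie_j^\top+e_je_i^\top).$$

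If $s_j=0$, this does not depend on $\varepsilon$, so $\mathbb E\Delta_{ij}=0$. Otherwise the eigenvalues $s_i$ and $s_j$ move by $\pm\varepsilon^2s_is_j/(s_i-s_j)+O(\varepsilon^4)$, and

$$\mathbb E\Delta_{ij}=\frac{2s_is_j}{s_i-s_j}(f_i-f_j).$$

Call $a$ a *gap* if $1\le a<N$ and $s_a>s_{a+1}$. At every gap, Lemma A.2 yields

$$C_a:=\sum_{i\le a<j\le N}\frac{s_is_j}{s_i-s_j}(f_j-f_i)\ \ge\ \frac34\mathbb EZ_{a,a+1}-\frac\beta8\,\mathbb E\int g\operatorname{Var}(\theta)-\epsilon_\beta(s). \tag{10}$$

Here $\epsilon_\beta(s)\ge0$ can be chosen independent of $a$, and it is bounded uniformly for $\beta\ge1$ and bounded $s$. The centers $D_sOp_k$ are almost surely distinct, so $\epsilon_\beta(s)\to0$ as $\beta\to\infty$ for each spectrum $s$.

### B.2 A Discrete Maximum Principle

For the rest of this appendix, $\theta=0$. Define

$$\bar f=\frac{\sum_{i\le N}s_if_i}{\sum_is_i},\qquad F_a=\sum_{i\le a}s_i(f_i-\bar f)\quad(0\le a\le N),$$

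so that $F_0=F_N=0$.

**Lemma B.1.** *We have $F_a\le\epsilon_\beta(s)$ for all $a$. If $\Phi$ is Gaussian and $a$ is a gap, then $\limsup_{\beta\to\infty}F_a<0$.*

*Proof.* For a gap $a$, set

$$\alpha_i=\sum_{a<j\le N}\frac{s_j}{s_i-s_j}\quad(1\le i\le a),\qquad \zeta_j=\sum_{i\le a}\frac{s_i}{s_i-s_j}\quad(a<j\le N),$$

and $\alpha_0=\zeta_{N+1}=0$. The sequence $\alpha$ is nondecreasing, the sequence $\zeta$ is nonincreasing, and $\zeta_N\ge1$. Subtracting $\bar f$ from every $f_i$ does not change $C_a$. Summation by parts then gives

$$C_a=\sum_{a<j\le N}\zeta_j(F_j-F_{j-1})-\sum_{i\le a}\alpha_i(F_i-F_{i-1})=\sum_{b\ne a}q_{ab}(F_b-F_a). \tag{11}$$

Here $q_{ab}=\alpha_{b+1}-\alpha_b$ for $0\le b<a$, and $q_{ab}=\zeta_b-\zeta_{b+1}$ for $a<b\le N$. All the $q_{ab}$ are nonnegative, and $q_{aN}\ge1$.

Suppose $\max_bF_b>0$, and let $a$ be the largest maximizer. Then $0<a<N$. If $s_a=s_{a+1}$, symmetry gives $f_a=f_{a+1}$. Then $F_{a+1}-F_a=F_a-F_{a-1}\ge0$, contrary to the choice of $a$. Hence $a$ is a gap, and (10) and (11) give

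$$-\epsilon_\beta\le C_a\le-q_{aN}F_a\le-F_a .$$

This proves the first claim.

Now let $a$ be any gap, and put $q_a=\sum_bq_{ab}$, which does not depend on $\beta$. By the first claim,

$$\tfrac34\mathbb EZ_{a,a+1}-\epsilon_\beta\le C_a\le q_a(\epsilon_\beta-F_a).$$

Since $s_{a+1}>0$, almost surely every difference of centers has nonzero coordinates $a$ and $a+1$. Lemma A.3 and Fatou's lemma give $\liminf_\beta\mathbb EZ_{a,a+1}>0$. The second claim follows. ∎

### B.3 Completing the Proofs

*Proof of Theorem 3.1.* First let $\Phi$ be regular. By Definition 2.2, $s_j=0$ implies $s_j'=0$, and $s_i'/s_i$ is nonincreasing for $i\le N$. For $0<t<1$, the spectrum $s(t)=(1-t)s+ts'$ has exactly $N$ positive entries. The numbers

$$\rho_i=\frac{s_i'-s_i}{s_i(t)}\qquad(i\le N)$$

are nonincreasing in $i$, because $\rho_i$ is a strictly increasing function of $s_i'/s_i$. Evaluate $f_i$, $\bar f$ and $F_a$ at $s(t)$. Since $\sum_i(s_i'-s_i)=0$,

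$$\frac d{dt}J_\beta(s(t))=\sum_{i\le N}s_i(t)(f_i-\bar f)\rho_i=\sum_{a=1}^{N-1}F_a(\rho_a-\rho_{a+1})\le(\rho_1-\rho_N)\,\epsilon_\beta(s(t)). \tag{12}$$

Integrate over a compact subinterval of $(0,1)$ and let $\beta\to\infty$. The right side contributes $0$ by dominated convergence, and $J_\beta\to K\mathcal A$ by (2). So $\mathcal A(s(t))$ is nonincreasing on $(0,1)$, and by continuity on $[0,1]$.

Suppose next that $\Phi$ is Gaussian and $s'\ne s$. Then $s_a'/s_a>s_{a+1}'/s_{a+1}$ for some $a<N$. This forces $s_a'>s_{a+1}'$, so $a$ is a gap of every $s(t)$, and $\rho_a>\rho_{a+1}$. By Lemma B.1, the derivative in (12) has negative upper limit in $\beta$ at every $t\in(0,1)$. It is uniformly bounded above on compact subintervals. The reverse Fatou lemma therefore gives strict decrease.

Finally, let $\Phi$ be any nonincreasing profile. Truncating and mollifying it gives regular profiles whose radial functions converge to $\Phi(\|z\|^2/2)$ in $L^1(\mathbb R^n)$. The argument above never used that the radial function has integral one. The value of $\mathcal A$ changes by at most the $L^1$ distance, so the weak inequality passes to the limit. ∎

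*Proof of Corollary 3.2.* The claim is trivial if $A=0$ or $P$ is a point. For finite $P$, apply Theorem 3.1 with uniform noise on $\rho\mathbb B$, taking $s$ to be the eigenvalues of $A^\top A$. For compact $P$, take increasing finite subsets with dense union. Their open $\rho$-neighborhoods increase to that of $P$, and the same is true after any linear map. Monotone convergence finishes the proof. ∎

## C Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* **Part 1.** Given the centers, the prompt is independent of the query and its label. So no learner beats the Bayes rule that knows the centers.

For an isotropic spectrum, the centers are orthogonal with norm $\sqrt{\bar s}$. The Bayes rule then succeeds when $\sqrt{\bar s}+\xi$ exceeds $K-1$ independent standard normals, which gives the stated formula. Theorem 3.1 supplies the comparison and its equality case.

**Part 2.** Let $\bar x_k$ be the sample mean of class $k$. Let $\tau$ be the average over $k$ of the total variation distance between $\mathcal N(\bar x_k,I)$ and $\mathcal N(\mu_k,I)$. Replacing the true centers by the $\bar x_k$ changes the accuracy of any fixed rule by at most $\tau$. The nearest-mean rule is optimal for the replaced centers, so it loses at most $2\tau$ for the true ones. Finally,

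$$2\,\mathbb E\tau\le\frac{2\,\mathbb E\|\bar x_1-\mu_1\|}{\sqrt{2\pi}}\le\sqrt{d/S}.$$

The strict comparison holds as soon as $\sqrt{d/S}<\mathcal A(s)-\mathcal A(s')$.

**Part 3.** Fix the centers and the query. By the law of large numbers, the unnormalized attention mass of class $k$, divided by $S$, converges almost surely to

$$\mathbb E_z\,e^{-c\|\mu_k+z-x\|^2/2}=(1+c)^{-d/2}\exp\Big(-\frac{c\,\|x-\mu_k\|^2}{2(1+c)}\Big).$$

The nearest center is almost surely unique, so the prediction converges to the Bayes prediction. Dominated convergence gives the claim. ∎

*Proof of Corollary 3.4.* Put $G=S\Sigma(I+S\Sigma)^{-1}$. Given the prompt, $\mu_k\sim\mathcal N(G\bar x_k,G/S)$. A query from class $k$ therefore has conditional law $\mathcal N(G\bar x_k,I+G/S)$.

After whitening, this is a classification problem with standard Gaussian noise and known centers $(I+G/S)^{-1/2}G\bar x_k$. These centers are independent centered Gaussians with covariance $G\Sigma(I+G/S)^{-1}=\Sigma_S$.

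In an eigenbasis of $\Sigma_S$, they have the law of $D_sOp_k$. Here $s$ is the spectrum of $\Sigma_S$, and the $p_k$ are independent standard Gaussian vectors. Apply Theorem 3.1 conditionally on this template, and then average. Note that $\Sigma_S$ is isotropic exactly when $\Sigma$ is. ∎

## D Proofs of Theorems 3.5 and 3.6

### D.1 Proof of Theorem 3.5

Take the Gaussian profile, so that $g=\Phi$, and take $\theta_k=-\log\nu_k$. By (2), $J_\beta\to\mathcal A_\nu$. Both sides of the claimed inequality are continuous in $s$, so we may assume $s_n>0$.

**The cost of imbalance.** Perturb the metric by $\varepsilon e_ie_i^\top$, which multiplies $s_i$ by $1+\varepsilon$. The change of variables in Lemma A.1, followed by (8), gives

$$s_if_i=\frac12\mathbb E\int\Phi\,(1-m_i^2-\kappa_{ii})=\frac{\beta-1}2\,\mathbb E\int\Phi\,\kappa_{ii}.$$

In particular $f_i\ge0$, so $\mathcal A_\nu(t\mathbf 1)$ is nondecreasing in $t$. This settles the case of isotropic $s$.

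We have $\kappa_{ii}=s_i\sum_{k<l}w_kw_l\,(O(p_k-p_l))_i^2$ and $\operatorname{Var}(\theta)=\sum_{k<l}w_kw_l(\theta_k-\theta_l)^2$. Hence

$$\sum_if_i=\frac{\beta-1}2\,\mathbb E\int\Phi\sum_{k<l}w_kw_l\|p_k-p_l\|^2\ \ge\ \frac{\beta-1}{8\gamma}\,\mathbb E\int\Phi\operatorname{Var}(\theta).$$

Fix $\gamma'>\gamma$. For all $\beta$ with $\gamma'(\beta-1)\ge\gamma\beta$, inequality (10) gives, at every gap,

$$C_a+\gamma'\sum_if_i\ge-\epsilon_\beta . \tag{13}$$

**A flattening flow.** Start from $s$. At time $t$, let $\sigma$ be the largest entry and $a$ its multiplicity. While $a<n$, evolve by

$$\dot s_i=\gamma'-\sum_{j>a}\frac{\sigma s_j}{\sigma-s_j}\quad(i\le a),\qquad \dot s_j=\gamma'+\frac{a\sigma s_j}{\sigma-s_j}\quad(j>a).$$

The lower entries increase, and they keep their order because they solve the same scalar equation. Also $\sigma-\gamma't$ decreases. The solution thus exists until $s_{a+1}$ meets $\sigma$, and it has a limit at that time. We then restart with the larger multiplicity. There are at most $n-1$ stages.

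Within each stage, $\frac d{dt}J_\beta$ is the left side of (13). Integrating and letting $\beta\to\infty$ shows that $\mathcal A_\nu$ is nondecreasing along the flow.

**Duration of the flow.** Let $\sigma_0$, $\bar s$ and $r$ be the initial top entry, energy and stable rank. The sum of the entries is $\tau(t)=n(\bar s+\gamma't)$. Let $b=\tau-a\sigma$ be the sum of the lower entries. Then $\dot\sigma\le\gamma'-b$ and $\sigma\ge\bar s+\gamma't$, so

$$\int_0^tb\le\sigma_0,\qquad \frac\tau\sigma\ge\frac{r\sigma_0+n\gamma't}{\sigma_0+\gamma't}\ge r .$$

It follows that $a=(\tau/\sigma)(1-b/\tau)\ge r-b/\sigma_0$. Therefore $\int_{t'}^ta\ge r(t-t')-1$ for $t'\le t$.

As long as $a<n$, the smallest entry satisfies $\dot s_n\ge\gamma'+as_n$. Hence

$$\bar s+\gamma't\ \ge\ s_n(t)\ \ge\ \gamma'\int_0^te^{r(t-t')-1}dt'=\frac{\gamma'}{er}\big(e^{rt}-1\big).$$

With $z=rt$ and $\eta'=\gamma'/r$, this reads $e^z\le1+ez+e\bar s/\eta'$. If $z\ge3$, then $1+ez\le e^z/2$, and so $e^z\le2e\bar s/\eta'$. In either case,

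$$z\le3+\log(1+\bar s/\eta').$$

The flow therefore ends at an isotropic spectrum of energy at most $\bar s+\eta'(3+\log(1+\bar s/\eta'))$. Use the monotonicity of $\mathcal A_\nu(t\mathbf 1)$ and let $\gamma'\downarrow\gamma$. ∎

### D.2 Proof of Theorem 3.6

For $l\ge2$, let $\omega_l=\log(\nu_1/\nu_l)$, and let $\phi$ be the standard Gaussian density. If $\|\mu_l-\mu_1\|=\ell$, then

$$G_l(\ell):=\int\big(\nu_l\phi(y-\mu_l)-\nu_1\phi(y-\mu_1)\big)_+dy=\nu_l\,\mathsf N\Big(\frac\ell2-\frac{\omega_l}\ell\Big)-\nu_1\,\mathsf N\Big(-\frac\ell2-\frac{\omega_l}\ell\Big).$$

We have $G_l(0)=0$ and

$$G_l'(\ell)=\sqrt{\frac{\nu_1\nu_l}{2\pi}}\,\exp\Big(-\frac{\ell^2}8-\frac{\omega_l^2}{2\ell^2}\Big).$$

So $G_l$ is increasing, and $\ell^2\log G_l(\ell)\to-\omega_l^2/2$ as $\ell\downarrow0$. Moreover,

$$\mathbb E\,G_2(\|\mu_2-\mu_1\|)\le\mathcal A_\nu(\varepsilon s)-\nu_1\le\sum_{l\ge2}\mathbb E\,G_l(\|\mu_l-\mu_1\|).$$

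Each $\|\mu_l-\mu_1\|^2$ has the law of $2\varepsilon\sum_is_iv_i^2$, with $v$ uniform on the unit sphere. This is always at most $2\varepsilon s_1$. For any $\delta\in(0,1)$, it exceeds $2\varepsilon s_1(1-\delta)$ with a positive probability that does not depend on $\varepsilon$.

Since $\omega_2$ is the smallest $\omega_l$, the limit equals $-\omega_2^2/(4s_1)$. Finally, $1/s_1=\operatorname{sr}(s)/(K\bar s)$. ∎

## E Proof of Proposition 5.1

Take $s=(L^2,L^2,L^2,\varepsilon^2,\varepsilon^2)$ and $s'=(L^2,L^2,L^2,2\varepsilon^2,0)$, so that $s'$ majorizes $s$. The corresponding maps are $D=\operatorname{diag}(LI_3,\varepsilon G)$, with $G=I_2$ and $G=\operatorname{diag}(\sqrt2,0)$ respectively. We first let $L\to\infty$ with $\varepsilon$ fixed.

Let $\Pi$ be the closed unit ball of $\mathbb R^3\times\{0\}$. Let $P$ consist of $\Pi$ and $M=\lfloor L^{5/2}\rfloor$ independent uniform points $q_1,\dots,q_M$ of $\mathbb B\subset\mathbb R^5$. Two given balls $DOq_i+\mathbb B$ meet with probability $O(L^{-3})$, so their expected total overlap is $O(L^2)$. Therefore

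$$\mathbb E\operatorname{vol}(DOP+\mathbb B)=\mathbb E\operatorname{vol}(DO\Pi+\mathbb B)+M\,\mathbb Ev_L+O(L^2),$$

where $v_L=\operatorname{vol}\big((DOq_1+\mathbb B)\setminus(DO\Pi+\mathbb B)\big)$.

**The first term.** By Steiner's formula for convex bodies, $\operatorname{vol}(DO\Pi+\mathbb B)=\pi\operatorname{vol}_3(DO\Pi)+O(L^2)$. By Cauchy–Binet, $\operatorname{vol}_3(DO\Pi)=\frac{4\pi}3L^3|\det O_{1:3,1:3}|+O(L^2)$. So this term is the same for both spectra up to $O(L^2)=o(M)$.

**The second term.** Project onto the first three coordinates. Almost surely this projection is injective on $O\Pi$, and the image of $Oq_1$ lies either outside the image of $O\Pi$ or in its interior. In the first case, $v_L\to\operatorname{vol}(\mathbb B)$ for both spectra.

Call the second case $\mathcal E$; it has positive probability. On $\mathcal E$, we have $Oq_1=Oq+(0,b)$, where $q$ lies in the relative interior of $\Pi$ and $b\in\mathbb R^2$ satisfies $0<\|b\|\le2$ almost surely. The set $DO(\Pi-q)$ converges locally to $\mathbb R^3\times\{0\}$. Hence $v_L\to h(\varepsilon\|Gb\|)$, where

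$$h(\delta)=\frac{4\pi}3\int_{v\in\mathbb R^2,\ \|v\|>1}\big(1-\|v-\delta e_1\|^2\big)_+^{3/2}dv=(c+o(1))\,\delta^{5/2}\qquad(\delta\downarrow0)$$

for some $c>0$. The asymptotic form follows by writing $\|v\|=1+\delta t$ in polar coordinates.

Replacing $O$ by $\operatorname{diag}(I_3,O')\,O$, with $O'\in\mathbb O(2)$, preserves $\mathcal E$ and rotates $b$. So on $\mathcal E$ the angle $\vartheta$ of $b$ is uniform and independent of $\|b\|$. The expected volume for $s'$ minus that for $s$, divided by $M$, therefore converges to

$$c\,\varepsilon^{5/2}\,\mathbb E\big[\mathbf 1_{\mathcal E}\|b\|^{5/2}\big]\Big(\mathbb E(2\cos^2\vartheta)^{5/4}-1+o_\varepsilon(1)\Big).$$

By strict convexity of $t^{5/4}$, this is positive for small $\varepsilon$.

Fix such an $\varepsilon$, a large $L$, and points $q_i$ for which the difference, averaged over $O$, is positive. Replacing $\Pi$ by a sufficiently dense finite subset preserves the strict inequality. For the resulting finite template, $K\operatorname{vol}(\mathbb B)\,\mathcal A(s)=\mathbb E\operatorname{vol}(D_sOP+\mathbb B)$, and likewise for $s'$. Thus $\mathcal A(s')>\mathcal A(s)$. ∎
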